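# Not So Winding Central Paths in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the central path of a linear program with $m$ inequalities in two variables has total curvature $O(m\log^2 m)$, whatever the size of the coefficients. The previous bound was quadratic, and known examples reach $\Omega(m)$. Thus the continuous Hirsch conjecture of Deza, Terlaky and Zinchenko holds in the plane up to a factor $\log^2 m$. We use the tropical central path to select the relevant scales. The oscillations which tropicalization cannot see are counted by a convexity argument in the complex domain.

## 1. Introduction

Interior point methods solve a linear program by following its central path. Deza, Terlaky and Zinchenko proposed the total curvature of this curve as a continuous counterpart of the diameter of a polytope. They conjectured that it is at most linear in the number $m$ of inequalities, and they built polygons, the "snakes", for which it is $\Omega(m)$ [DTZ08]. Allamigeon, Benchimol, Gaubert and Joswig refuted the conjecture in growing dimension [ABGJ14]. Their tool is the *tropical central path*, a piecewise linear curve which records the orders of magnitude of the slacks. Suitable corners of this curve force the classical path to turn.

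We ask whether the tropical central path can also bound the curvature *from above*. There is an evident obstacle. A central path may oscillate with an amplitude far smaller than all its slacks. These oscillations leave no tropical trace, and yet a linear change of coordinates stretches each of them into a sharp turn. An upper bound has to count them, however small they are.

We answer the question for two variables, where the tropical central path has $O(m)$ corners. Our main result, Theorem 12, is that **every planar central path has total curvature $O(m\log^2 m)$**. The coefficients are arbitrary real numbers, and redundant or repeated inequalities are allowed. Hence the largest total curvature in the plane is $m^{1+o(1)}$, and the snakes are optimal up to a factor $\log^2 m$. We do not remove this factor, so the exactly linear bound remains open in the plane.

The proof counts the horizontal tangents of the path, one scale of the objective function at a time. Where the path moves visibly, Jensen's formula bounds their number in terms of the inequalities which are active at that scale. A balance of forces limits the total activity. Where the path is almost horizontal, we measure the amplitude of its oscillations on complex circles. The logarithm of this amplitude is nearly convex, and its second differences bound the number of tangents. These bounds telescope. Away from the corners of the tropical central path the convexity is exact, so only $O(m\log m)$ scales contribute an error.

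### Related Work

Dedieu, Malajovich and Shub [DMS05] bound the sum of the curvatures over all cells of an arrangement, as do De Loera, Sturmfels and Vinzant [DSV12]. In the plane this gives $O(m^2)$, and we know of no better bound for a single cell.

The planar problem is discussed in [DSV12, §2], where it is approached through the inflection points of hyperbolic curves. As reported there, Brugallé and López de Medrano found hyperbolic curves with quadratically many inflection points on one oval. The authors of [DSV12] ask whether this construction can improve the snakes. By Theorem 12, no construction can improve their exponent.

The functions $T_i$ of Section 3 are a planar form of the tropical central path of [ABGJ14], for fixed real data. They are closely related to the max central path of [ADL+22]. Counting zeros by growth is classical; see [IY96, RY97] for its use with differential equations and algebraic functions.

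## 2. Preliminaries

### 2.1. Planar central paths

Consider the affine functions
$$L_i(x,y)=b_i+a_ix+\varepsilon_iy,\qquad \varepsilon_i=\pm1,\quad 1\le i\le m.$$
We call $i$ *lower* if $\varepsilon_i=1$ and *upper* otherwise, and we suppose that both kinds occur. Let $\mathcal P$ be the polygon defined by $0\le x\le1$ and $L_i\ge0$ for all $i$. We assume that $\mathcal P$ has non-empty interior and contains $(0,0)$ and a point $(1,c)$. Thus $b_i\ge0$ and $b_i':=L_i(1,c)\ge0$.

The vertical section of $\mathcal P$ at $x$ has length $w(x)$ and upper endpoint $U(x)$. Both functions are concave, and $U(x)/x$ is non-increasing. For real or complex arguments, put
$$G(x,y)=\sum_i\frac{\varepsilon_i}{L_i(x,y)},\qquad K(x;y,y')=\sum_i\frac1{L_i(x,y)L_i(x,y')},$$
so that
$$G(x,y)-G(x,y')=(y'-y)\,K(x;y,y').\tag{1}$$

For $0<x<1$, the function $G(x,\cdot)$ has a unique zero $\varphi(x)$ in the open section. The central path for the objective $x$ runs along the graph of $\varphi$. A *turning point* is a zero of $\varphi'$. We assume that $\varphi$ is not constant. As it is analytic and semialgebraic, it has finitely many turning points.

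At an interior point $(x,y)$ of $\mathcal P$, set $v_i=\varepsilon_i/L_i$, $\theta_i=a_ix/L_i$ and $D=\sum_iv_i^2$. Then
$$L_i\bigl(x(1+t),y+\eta\bigr)=L_i\cdot(1+\theta_it+v_i\eta),\qquad 1-\theta_i=\frac{b_i+\varepsilon_iy}{L_i}.\tag{2}$$
Unless stated otherwise, these quantities are evaluated at $(x,\varphi(x))$. There, the equation $G=0$ and its derivative read
$$\sum_iv_i=0,\qquad\sum_iv_i\theta_i=-x\varphi'D.\tag{3}$$

**Lemma 1.** *Let $0<x\le1/2$, and let $\Phi(x)=\sum_i\log L_i(x,\varphi(x))$.*

(i) *We have $mL_i\ge\max\bigl(w,(1-x)b_i+xb_i'\bigr)$ and $w^{-2}\le D\le m^3w^{-2}$.*

(ii) *If $(x,y)$ is interior to $\mathcal P$, then $|y-\varphi(x)|\le w^2|G(x,y)|$.*

(iii) *We have $|x\varphi'-\varphi|\le2m^{3/2}w$.*

(iv) *We have $|x\Phi'|\le m$ and $-\Phi''=\min_\beta\sum_i(a_i+\varepsilon_i\beta)^2/L_i^2$. The minimum is attained at $\beta=\varphi'$.*

*Proof.* For $(x',y')\in\mathcal P$, the first equation of (3) gives
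$$\sum_iL_i(x',y')/L_i=m+(x'-x)\Phi'(x),$$
and all terms on the left are non-negative. Taking $x'=x$ shows that $mL_i$ is at least the maximum of $L_i$ on the section. This yields the first claim of (i) and the upper bound on $D$. An inequality which is tight at an endpoint of the section has slack at most $w$ on the whole section. So $K\ge w^{-2}$ there, which gives the rest of (i), and (ii) by (1).

By (2) and (3), $(x\varphi'-\varphi)D=\sum_iv_ib_i/L_i$. This has modulus at most $2m\sqrt{mD}$, whence (iii). Taking $x'=0$ and $x'=1$ above bounds $\Phi'$. The formula for $\Phi''$ follows by differentiation and (3). ∎

We write $f\lesssim g$ if $f\le Cg$, and $f\preceq g$ if $f\le m^Cg$, for an absolute constant $C$. We write $f\approx g$ if $f\preceq g\preceq f$. Repeating all inequalities equally often does not change $\varphi$, so we may assume that $m$ exceeds any given absolute constant.

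A *scale* is an integer $j\le-20$, and $Z_j$ denotes the number of turning points in $[e^j,e^{j+1}]$. By concavity, $w(x)$ changes by a bounded factor when $x\le1/2$ does. Within a bounded range of $\log x$, we write $w$ for any one of its values.

### 2.2. Zeros and growth of holomorphic functions

The following lemma will continue $\varphi$ into the complex domain.

**Lemma 2.** *Let $x,y_0\in\mathbb C$. Suppose that on the disc $|y-y_0|\le\eta$ no $L_i(x,y)$ vanishes and $|K(x;y,y_0)|\ge k>0$. If $|G(x,y_0)|<k\eta$, then $G(x,\cdot)$ has exactly one zero in this disc. It is simple and lies within $|G(x,y_0)|/k$ of $y_0$.*

*Proof.* Apply Rouché's theorem to (1). ∎

If the hypotheses hold for $x$ in an open set, with $y_0$ and $\eta$ continuous in $x$, this zero is holomorphic in $x$. By uniqueness, it equals $\varphi(x)$ when $(x,y_0)$ is an interior point of $\mathcal P$.

Let $\Gamma_s$ be the circle $|x|=e^s$ with the short arc $|\arg x|>\pi-m^{-2}$ removed.

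**Lemma 3.** (i) *Let $\Omega$ be a bounded domain, $S\subset\Omega$ a compact set, and $\gamma\subset\Omega$ a compact arc or disc. There is a constant $C=C(\Omega,S,\gamma)$ with the following property. If $f$ is holomorphic, $|f|\le1$ on $\Omega$, and $\delta=\max_\gamma|f|>0$, then $|f|\le\delta^{1/C}$ on $S$, and $f$ has at most $C\log(1/\delta)$ zeros in $S$.*

(ii) *Let $f\not\equiv0$ be holomorphic near the annulus $|\log|x|-j|\le4$. Then $M(s)=\log\max_{|x|=e^s}|f|$ is convex. The number of zeros with $j\le\log|x|\le j+1$ is $\lesssim M(j+4)-2M(j)+M(j-4)$.*

(iii) *Let $f$ be rational of degree at most $2m$, without poles in $|\log|x|-s|\le1$, and let $\mu=\max_{|x|=e^s}|f|$. Then $|f|\lesssim\mu$ for $|\log|x|-s|\le1/m$, and $\max_{\Gamma_s}|f|\ge\mu/2$.*

*Proof.* Part (i) combines the two-constants theorem and Jensen's inequality; see [Ran95]. Up to similarity, we use it for finitely many triples only, so its constants are absolute.

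In (ii), convexity is the three-circles theorem. Add to $\log|f|$ the Green functions of the annulus with poles at the zeros in question. The sum is subharmonic, so it is at most $\frac12(M(j+4)+M(j-4))$ on the middle circle. Each Green function is $\gtrsim1$ on that circle, which gives the bound.

In (iii), take $s=0$. Multiply $f$ by the Blaschke product of its poles in the unit disc, and use the maximum principle. Each factor has modulus $1-O(1/m)$ for $e^{-1/m}\le|x|\le1$. Replacing $x$ by $1/x$ treats the outer side. Cauchy's estimate now gives $|f'|\lesssim m\mu$ on the circle, and the last claim follows. ∎

## 3. The tropical central path and quiet scales

The width $w$ is the minimum of at most $m$ functions $\alpha(1-x)+\alpha'x$ with $\alpha,\alpha'\ge0$. Define
$$\omega(s)=\min_{(\alpha,\alpha')}\max(\log\alpha,\ \log\alpha'+s),\qquad T_i(s)=\max\bigl(\log b_i,\ \log b_i'+s,\ \omega(s)\bigr).$$
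For $x=e^s\le1/2$ we have $\log w=\omega(s)+O(1)$. Moreover,
$$L_i(x,y)=b_i-b_ix+b_i'x+\varepsilon_i(y-cx),\tag{4}$$
and $|\varphi(x)-cx|\le w$. So Lemma 1(i) gives $e^{T_i(s)}/m\lesssim L_i\lesssim e^{T_i(s)}$ along the path. We call $(T_1,\dots,T_m)$ the *tropical central path*.

All these functions are piecewise linear with slopes $0$ and $1$. The function $\omega$ has at most $m$ horizontal pieces, hence at most $2m$ breakpoints. Since $\omega(s)$ and $\omega(s)-s$ are monotone, each $T_i$ has $O(1)$ further breakpoints.

A scale $j$ is *quiet* if $[j-6,j+6]$ is at distance at least $20\log m$ from $0$ and from all these breakpoints. Otherwise it is *busy*. There are $O(m\log m)$ busy scales, and the quiet scales form $O(m)$ intervals, whose lengths can be arbitrarily large.

**Proposition 4.** *Suppose that all scales in $[j_1,j_2]$ are quiet. Then $\varphi$ extends holomorphically to the annulus $j_1-6<\log|x|<j_2+6$, and there is an affine function $\ell$ with*
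$$|\varphi(x)-\ell(x)|\lesssim m^{-17}w(|x|).$$
*If $y$ and $y'$ lie within $m^{-2}w(|x|)$ of $\ell(x)$, then no $L_i(x,y)$ vanishes and $|K(x;y,y')|\approx w(|x|)^{-2}$.*

*Proof.* Let $\tau$ and $\tau_i$ be the slopes of $\omega$ and $T_i$ on this range. Fix a real $x_0>0$ in the annulus and set
$$\ell(x)=cx+(\varphi(x_0)-cx_0)(x/x_0)^\tau.$$
Among the three functions whose maximum is $T_i$, those of slope different from $\tau_i$ lie at least $20\log m$ below $T_i$. Also $|x|\le m^{-20}$. Hence (4) gives
$$L_i(x,\ell(x))=L_i(x_0,\varphi(x_0))\,(x/x_0)^{\tau_i}\bigl(1+O(m^{-19})\bigr).$$
Write $w=w(|x|)$. The modulus of this expression is always $\gtrsim w/m$, and it is $\gtrsim m^{19}w$ if $\tau_i\ne\tau$. Comparing term by term with $(x/x_0)^{-\tau}G(x_0,\varphi(x_0))=0$, we get $|G(x,\ell(x))|\lesssim m^{-17}/w$. In the same way, for $y$ and $y'$ as in the statement,
$$K(x;y,y')=(x/x_0)^{-2\tau}D(x_0)\bigl(1+O(1/m)\bigr).$$
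Thus $w^{-2}\lesssim|K|\lesssim m^3w^{-2}$, and Lemma 2 applies. ∎

## 4. Visible oscillations

A point $x\le1/8$ is *flat* if $x|\varphi'(x)|\le m^{-10}w(x)$. A scale $j$ is *deep* if every $x$ with $|\log x-j|\le5$ is flat, and *shallow* otherwise.

### 4.1. The activity of the inequalities

Along a horizontal line, a slack with $\theta_i=0$ is constant, and a slack with $\theta_i=1$ is proportional to $x$. We measure the deviation from these two behaviors by
$$d_i=\min(|\theta_i|,|1-\theta_i|),\qquad n(x)=\sum_id_i^2.$$
With the convention $\sup\emptyset=0$, put
$$\nu_j=1+\sup\bigl\{\min(n(x),m): x\text{ flat},\ |\log x-j|\le5\bigr\},\qquad\lambda_j=\nu_j\log m.$$

**Proposition 5.** *For every finite set $J$ of scales, $\sum_{j\in J}\nu_j\lesssim|J|+m\log m$. In particular, the sum of $\lambda_j$ over the busy scales is $O(m\log^2m)$.*

*Proof.* By the symmetry $y\mapsto-y$, we need only consider flat points with $y:=\varphi(x)\ge0$. All points in this proof are of this kind.

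Call a set of points *thin* if every sequence in it with consecutive ratios at least $4$ has $O(\log m)$ terms. A thin set affects $O(\log m)$ of the numbers $\nu_j$. It therefore suffices to find thin sets $X_0,X_1,\dots,X_m$ such that
$$n(x)\lesssim1+\#\{i\ge1:x\in X_i\}\qquad\text{for }x\notin X_0.\tag{5}$$

Lemma 1 gives $y\le3m^{3/2}w$, then $U\approx w$, and then $L_i\approx\max(b_i,|a_i|x,U)$. Say that a pair $p,q$ of these three numbers is *active* if $pq>L_i^2/m$. In that case $p\approx q\approx L_i$. By (2), (3) and flatness,
$$\Bigl|\sum_iA_i\Bigr|\le1,\quad\Bigl|\sum_iB_i\Bigr|\le1,\qquad\text{where } A_i=\frac{y(y+\varepsilon_ib_i)}{L_i^2},\quad B_i=\frac{\varepsilon_ia_ixy}{L_i^2}.\tag{6}$$

*The set $X_0$.* It consists of two kinds of points.

The first kind are the points at which some upper $i$ has $a_i<0$, and either $\theta_i<-1$ or the pair $|a_i|x,U$ is active. Then $b_i/|a_i|\preceq x$, and $U$ is negative beyond $b_i/|a_i|$. So any two such points satisfy $x'\preceq x$, and they form a thin set.

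The second kind are the points at which some lower $i$ has $b_i>7y$ and $\theta_i<-1$. Then $2|a_i|x>b_i+y$. For $x'\ge4x$ we obtain
$$\frac{U(x)}x\ge\frac{\varphi(x')}{x'}\ge|a_i|-\frac{b_i}{x'}\ge\frac{|a_i|}2.$$
Here $|a_i|/2\ge2y/x$ and $|a_i|>L_i/x\succeq U(x)/x$. Along a sequence of such points with ratios at least $4$, starting at $x$, the quotient $\varphi(x')/x'$ therefore at least doubles at each step. From the second term on, it is $\approx U(x)/x$. So these points form a thin set too.

Now let $x\notin X_0$.

*Indices with $b_i>7y$.* For these, $-1\le\theta_i<1$. Hence
$$d_i^2\le\min\bigl(1,\ 2b_i|a_i|x/L_i^2\bigr).$$
This is at most $2/m$ unless the pair $b_i,|a_i|x$ is active. The points where it is active form a thin set, which we include in $X_i$.

*Indices with $b_i\le7y$.* For these,
$$d_i^2\le(1-\theta_i)^2\le8|A_i|\qquad\text{and}\qquad d_i^2\le|\theta_i(1-\theta_i)|\le8|B_i|.$$
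We distinguish two cases.

Suppose first that $U(4x)\ge3U(x)$. By (6), it is enough to bound the negative $A_i$. These have $i$ upper and $b_i>y$. From $b_i+4a_ix\ge U(4x)\ge3y$ we get $L_i\ge b_i/2$. Therefore $|A_i|\le\min(4,b_iU/L_i^2)$. We include $x$ in $X_i$ if the pair $b_i,U$ is active. If $x$ and $x'\ge4x$ both fall in this case, then concavity gives $U(x')\ge U(4x)\ge3U(x)$. So the added points, which satisfy $U\approx b_i$, form a thin set.

Suppose now that $U(4x)<3U(x)$. By (6), it is enough to bound the positive $B_i$. If $i$ is upper, then $a_i<0$, and $B_i\le1/m$ because $x\notin X_0$. If $i$ is lower, then $a_i>0$ and $B_i\le\min(1,a_ixU/L_i^2)$. We include $x$ in $X_i$ if the pair $|a_i|x,U$ is active. For $x'\ge4x$ we have $U(x')/x'\le\frac34U(x)/x$. So the added points, which satisfy $U/x\approx|a_i|$, form a thin set.

This proves (5). ∎

### 4.2. Turning points at shallow scales

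We first show that a path which is extremely flat on a short interval remains flat on a long one.

**Lemma 6.** *There is an absolute constant $C$ with the following property. Let $x_0\le e^{-15}$, $y_0=\varphi(x_0)$ and $0<r\le1/8$. Suppose that $w|G(x,y_0)|\le r^{C\log m}$ on the complex disc $|x/x_0-1|\le r$. Then every $x>0$ with $|\log(x/x_0)|\le10$ is flat.*

*Proof.* Cauchy's estimate and (3) give $|x_0\varphi'(x_0)|\lesssim w$. So $|y_0|\preceq w$ by Lemma 1(iii).

Suppose more generally that the hypothesis on $G(\cdot,y_0)$ holds around a center $x_1$, where $|\log(x_1/x_0)|\le10$ and $|y_0-\varphi(x_1)|\le w/m^2$. Evaluate $L_i,v_i,\theta_i$ at $(x_1,y_0)$, so that $L_i\gtrsim w/m$. Cauchy's estimates for $G(x_1(1+t),y_0)=\sum_iv_i/(1+\theta_it)$ give
$$w\Bigl|\sum_iv_i\theta_i^k\Bigr|\le1\qquad\text{for }k\le C\log m.\tag{7}$$

We claim that $|\theta_i|<2$ for all $i$. If $\theta_i>1$, then $\varepsilon_iy_0<0$ by (2). If $\theta_i<-1$, then $L_i(1,y_0)<0\le L_i(1,c)$, so $\varepsilon_i(c-y_0)>0$. Thus $\varepsilon_i$ is constant on each of these two groups. For one parity of $k$, all terms of (7) with $|\theta_i|>1$ consequently have the same sign. The other terms contribute $O(m^2)$.

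If $\theta_i\ge2$, then $L_i\le|y_0|$ by (2). If $\theta_i\le-2$, then $L_i(2x_1,y_0)\le-L_i$, so $L_i\le|y_2-y_0|$ for any $(2x_1,y_2)\in\mathcal P$. As $(x_1,y_2/2)\in\mathcal P$, this is at most $|y_0|+2w(x_1)$. In both cases $w|v_i|\succeq1$. The left side of (7) is then at least $2^km^{-O(1)}-O(m^2)$ for $k$ of the right parity. This is impossible if $C$ is large, which proves the claim.

It follows that $w|G(x_1(1+t),y_0)|\lesssim m^2$ for $|t|\le1/4$. The three-circles theorem gives
$$w|G(x,y_0)|\le m^{3-C/2}\qquad\text{for }|x/x_1-1|\le1/8.$$
For real $x$ in this disc, $(x,y_0)$ is interior to $\mathcal P$, and Lemma 1(ii) gives $|\varphi(x)-y_0|\lesssim m^{3-C/2}w$.

Let $x$ be real with $|x/x_1-1|\le1/16$. We have $\varphi'=G_x/D$, and $|xG_{xy}|\lesssim m^3/w^2$ between the heights $y_0$ and $\varphi(x)$. Together with Cauchy's estimate for $G_x(x,y_0)$, this yields $x|\varphi'(x)|\lesssim m^{6-C/2}w$. So $x$ is flat. Moreover, we can repeat the argument with center $x$, radius $1/20$, and constant $(C/2-3)/\log20$. A bounded number of repetitions covers the required range, so a large enough initial $C$ works. ∎

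**Proposition 7.** *If $j$ is shallow, then $Z_j\lesssim\lambda_j$. If $j$ is shallow and quiet, then $Z_j=0$.*

*Proof.* Let $x_0\in[e^j,e^{j+1}]$ be a turning point, and put $y_0=\varphi(x_0)$, $n=n(x_0)$ and $x=x_0(1+t)$. We have
$$\frac1{1+\theta t}=1-\theta+\frac\theta{1+t}-\frac{\theta(1-\theta)t^2}{(1+t)(1+\theta t)}.$$
Both sums in (3) vanish at $x_0$, so
$$G(x,y_0)=-\frac{t^2}{1+t}\sum_i\frac{v_i\theta_i(1-\theta_i)}{1+\theta_it}.$$

Set $r=c_1/\sqrt{1+n}$ and $\eta=c_1/\sqrt D$, with $c_1$ a small absolute constant. For $|t|\le r$ and $|y-y_0|\le\eta$, each slack changes by a factor $1+O(c_1)$, so $|K-D|\le D/2$. Since $|\theta_i(1-\theta_i)|\le d_i(1+\sqrt n)$, the Cauchy–Schwarz inequality gives $|G(x,y_0)|\lesssim c_1^2\sqrt D$. By Lemma 2 and (1), $\varphi$ is holomorphic for $|t|\le r$, and there
$$|\varphi-y_0|\le\eta\lesssim w,\qquad|\varphi-y_0|\approx w^2|G(x,y_0)|.$$

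As $j$ is shallow, Lemma 6 shows that $|\varphi-y_0|\ge r^{O(\log m)}w$ somewhere in $|t|\le r/4$. Apply Lemma 3(i) to $\varphi'$ on $|t|<r/2$. The number of turning points with $|t|\le r/4$ is
$$\lesssim\log m\cdot\log(1/r)\le(\log m)/r.$$

By the Vitali covering lemma, we can choose turning points $x_k$, with radii $r_k$, such that the intervals $I_k=\{|x/x_k-1|\le r_k/12\}$ are disjoint and their triples cover all turning points of the scale. It remains to show that $\sum_k1/r_k\lesssim\nu_j$. We have
$$\sum_kr_k\lesssim1,\qquad1/r_k\lesssim r_k\bigl(1+n(x_k)\bigr).$$
Hence $\sum_k1/r_k\lesssim1+\max_kn(x_k)$.

On the other hand, Lemma 1(iv) gives $x_k^2|\Phi''(x_k)|=\sum_i\theta_i^2\ge n(x_k)$. It also shows that $\Phi''$ changes by a bounded factor on $I_k$, since the slacks do. As $\Phi$ is concave,
$$\sum_kr_kn(x_k)\lesssim e^j\int_{e^{j-1}}^{e^{j+2}}|\Phi''|\,dx\lesssim m.$$
So $\sum_k1/r_k\lesssim m$ as well, and the first claim follows.

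Finally, let $j$ be quiet. Proposition 4 and Cauchy's estimate give $|x\varphi'-x\ell'|\lesssim m^{-17}w$ for $|\log x-j|\le5$. Since $\ell'$ is constant, a turning point would make all these points flat. ∎

## 5. Hidden oscillations and the total curvature

### 5.1. The amplitude at deep scales

Fix a deep scale $j$. Write $Y_s=\varphi(e^s)$, and call the numbers $Y_s$ with $|s-j|\le5$ the *levels*. Any two levels differ by $O(m^{-10}w)$. So for each level $Y$, the affine function $L_i(\cdot,Y)$ is $\gtrsim w/m$ on $[e^{j-5},e^{j+5}]$. Its zero, if any, is real, and therefore
$$|L_i(x,Y)|\ge\cos\bigl(\tfrac12\arg x\bigr)\,L_i(|x|,Y)\qquad\text{for }|\log|x|-j|\le5.\tag{8}$$

For $|s-j|\le4$, define
$$N_s(Y)=w(e^s)^2\max_{x\in\Gamma_s}|G(x,Y)|,\qquad E(s)=N_s(Y_s),\qquad h(s)=\log E(s).$$
We call $E(s)$ the *amplitude*. It does not depend on $j$, and it is positive because $\varphi$ is not constant. Lemma 1(ii), (1) and (8) give
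$$|Y-Y_s|\le N_s(Y),\qquad N_s(Y)\approx E(s)+|Y-Y_s|,\qquad E(s)\preceq w.\tag{9}$$

For a fixed level $Y$, let $Q_Y(x)=\prod(1-x/p)$, where $p$ runs over the zeros of the functions $L_i(\cdot,Y)$ in $[-e^{j+5},-e^{j-5}]$. If $Y=\varphi(x_1)$, such a zero has $\theta_i=1/(1+|p|/x_1)$ at $x_1$, so $d_i\gtrsim1$. Hence $\deg Q_Y\lesssim\nu_j$. The rational function
$$f_Y=w(e^j)^2\,Q_Y\,G(\cdot,Y)$$
has no poles in $|\log|x|-j|\le5$. Put $M_Y(s)=\log\max_{|x|=e^s}|f_Y|$. By Lemma 3, $M_Y$ is convex with slopes $O(m)$ on $[j-4,j+4]$. Since $\log|Q_Y|=O(\lambda_j)$ on $\Gamma_s$, Lemma 3(iii) also gives
$$\log N_s(Y)=M_Y(s)+O(\lambda_j).\tag{10}$$

The amplitude involves a level which moves with $s$. The next lemma shows that one level serves for the whole range.

**Lemma 8.** *There is a level $Y_*$ such that $h(s)=M_{Y_*}(s)+O(\lambda_j)$ for $|s-j|\le4$.*

*Proof.* We claim that for $s,s'\in[j-4,j+4]$,
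$$|Y_s-Y_{s'}|\le e^{O(\lambda_j)}\max\bigl(E(s),E(s')\bigr).\tag{11}$$
Let $\delta$ be the left side and $E$ the maximum. We may assume that $\delta>E$. By (9), $N_s(Y_s)\le E$ and $N_{s'}(Y_s)\preceq\delta$. At the midpoint $u=(s+s')/2$, convexity and (10) give
$$N_u(Y_s)\le e^{O(\lambda_j)}\sqrt{E\delta}.$$
The same bound holds for $N_u(Y_{s'})$. But $\delta\le N_u(Y_s)+N_u(Y_{s'})$ by (9), and (11) follows.

Now take $Y_*=Y_{s_*}$, where $s_*$ minimizes the amplitude on $[j-4,j+4]$. By (9) and (11), $N_s(Y_*)=E(s)e^{O(\lambda_j)}$. We conclude by (10). ∎

Define the discrete slope
$$\sigma_j=\sum_{l=0}^3\bigl(h(j+l)-h(j+l-4)\bigr).$$
When $j$ is deep, both $\sigma_j$ and $\sigma_{j+1}$ are defined, and
$$\sigma_{j+1}-\sigma_j=h(j+4)-2h(j)+h(j-4).$$

**Proposition 9.** *If $j$ is deep, then $Z_j\lesssim\sigma_{j+1}-\sigma_j+O(\lambda_j)$.*

*Proof.* We first continue $\varphi$ to the sector
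$$S=\{j-2<\log|x|<j+3,\ |\arg x|<\gamma\},$$
where $\gamma$ is a small absolute constant. By (1), $w|G(x,Y_j)|\lesssim m^{-7}$ on $[e^{j-5},e^{j+5}]$. By (8), $w|G(x,Y_j)|\lesssim m^2$ on the right half of the corresponding annulus. For small $\gamma$, the two-constants theorem gives $w|G(x,Y_j)|\lesssim m^{-5/2}$ on $S$. For $x\in S$ and $|y-Y_j|\le w/m^2$, we also have
$$L_i(x,y)=L_i\bigl(|x|,\varphi(|x|)\bigr)\bigl(1+O(\gamma+1/m)\bigr).$$
So Lemma 2 continues $\varphi$ to $S$. By (1), for every level $Y$,
$$|\varphi-Y|=|f_Y|\,e^{O(\lambda_j)}\qquad\text{on }S.\tag{12}$$

Write $M=M_{Y_*}$ and
$$V=\lambda_j+M(j+4)-2M(j)+M(j-4)\ge\lambda_j.$$
By Lemma 8, it suffices to prove $Z_j\lesssim V$. Let $k$ be an integer nearest to $(M(j+4)-M(j-4))/8$. By convexity,
$$M(s)=h(j)+k(s-j)+O(V)\qquad\text{for }|s-j|\le4.\tag{13}$$

Consider the function
$$\psi(x)=(\varphi(x)-Y_*)(x/e^j)^{-k}/E(j).$$
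Apply Lemma 3(i) to $x^{-k}f_{Y_*}$ on the annulus $|\log|x|-j|<4$, and use (12) and (13). We find an absolute constant $C_0$ such that $|\psi|\le e^{C_0V}$ on $S$, while $|\psi|\ge e^{-C_0V}$ at some point $x_-\in[e^{j-1},e^j]$ and at some point $x_+\in[e^{j+1},e^{j+2}]$.

*Case 1: $|k|>(2C_0+1)V$.* The function $\chi=\psi+x\psi'/k$ has the same zeros as $\varphi'$. If $k>0$, then
$$\psi(x_+)-(e^j/x_+)^k\psi(e^j)=\int_{e^j}^{x_+}k\,(x/x_+)^k\,\chi(x)\,\frac{dx}x.$$
The left side has modulus at least $\frac12e^{-C_0V}$, and the weight multiplying $\chi$ has integral at most $1$. So $|\chi|\ge\frac12e^{-C_0V}$ somewhere on $[e^{j-1},e^{j+2}]$. If $k<0$, integrating from $x_-$ to $e^{j+1}$ gives the same conclusion. By Cauchy's estimate, $|\chi|\le e^{O(V)}$ on a slightly smaller sector than $S$. Lemma 3(i) gives $Z_j\lesssim V$.

*Case 2: $|k|\le(2C_0+1)V$.* Now $h(s)=h(j)+O(V)$ for $|s-j|\le4$. By (9), (10) and (11), also $M_{Y_j}(s)=h(j)+O(V)$. Apply Lemma 3(i) to $f_{Y_j}$ and use (12). We find that $|\varphi-Y_j|\le e^{O(V)}E(j)$ on $S$, and that $|\varphi-Y_j|\ge e^{-O(V)}E(j)$ somewhere on $[e^j,e^{j+1}]$.

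Since $\varphi-Y_j$ vanishes at $e^j$, the function $x\varphi'$ satisfies a lower bound of the same form somewhere on this segment. It satisfies an upper bound of the same form on a slightly smaller sector. Again Lemma 3(i) gives $Z_j\lesssim V$. ∎

### 5.2. Curvature analysis

To sum these estimates, we need to control the slope where a sequence of deep scales ends. We also need to cross each interval of quiet scales with a single error term.

**Lemma 10.** (i) *If $j$ is deep, then $\sigma_j$ and $\sigma_{j+1}$ are $O(m\log m)$. They are $O(\log m)$ if, in addition, $j-1$ or $j+1$ is shallow.*

(ii) *If all scales in $[j_1,j_2]$ are quiet, and $j_1$ and $j_2$ are deep, then*
$$\sum_{j=j_1}^{j_2}Z_j\lesssim\sigma_{j_2+1}-\sigma_{j_1}+O(\log m).$$

*Proof.* (i) The first claim follows from Lemma 8, since $M_{Y_*}$ has slopes $O(m)$ and $\lambda_j\lesssim m\log m$.

For the second claim, it suffices to show that $E(s)\approx w$ for $|s-j|\le4$. The upper bound is in (9). Suppose that $E(s)\le m^{-C'}w$ for a large constant $C'$. By (8), $w|G(x,Y_s)|\lesssim m^2$ on the disc $|x/e^s-1|\le1/2$. Apply Lemma 3(i) with a short arc of $\Gamma_s$ through $e^s$. This gives the hypothesis of Lemma 6 with $x_0=e^s$ and $r=1/8$. So all points with $|\log x-j|\le6$ are flat, a contradiction.

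(ii) By Proposition 4, $x\varphi'$ is holomorphic on the annulus $j_1-6<\log|x|<j_2+6$. Let $\tilde h(s)=\log\max_{|x|=e^s}|x\varphi'|$, and form $\tilde\sigma_j$ from $\tilde h$ as $\sigma_j$ is formed from $h$. Summing Lemma 3(ii) gives
$$\sum_{j=j_1}^{j_2}Z_j\lesssim\tilde\sigma_{j_2+1}-\tilde\sigma_{j_1}.$$
It remains to check that $\tilde h(s)=h(s)+O(\log m)$ when $j$ is quiet and deep and $|s-j|\le4$.

In this situation, flatness gives $|\ell'|e^j\lesssim m^{-10}w$. So on the whole annulus $|\log|x|-j|\le5$, both $\varphi(x)$ and $Y_s$ lie within $O(m^{-10}w)$ of $\ell(x)$. By Proposition 4 and (1), $G(\cdot,Y_s)$ has no poles there, and
$$|\varphi(x)-Y_s|\approx w^2|G(x,Y_s)|.$$
Integrating $\varphi'$ along the circle gives $E(s)\preceq e^{\tilde h(s)}$. Conversely, Lemma 3(iii) gives $|\varphi-Y_s|\preceq E(s)$ for $|\log|x|-s|\le1/m$. Cauchy's estimate then yields $e^{\tilde h(s)}\preceq E(s)$. ∎

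**Theorem 11.** *If $\varphi$ is not constant, it has $O(m\log^2m)$ turning points in $(0,1)$.*

*Proof.* We first count the turning points in $(0,e^{-19}]$. Choose a finite range of scales $[j_0,-20]$ which contains them all. Within this range, form *blocks* of two kinds:

- each scale which is deep and busy is a block by itself;
- in each maximal interval of quiet scales containing a deep scale, the scales from the first deep one to the last deep one form a block.

There are $O(m\log m)$ blocks. The scales outside the blocks are shallow. By Propositions 5 and 7, they contain $O(m\log^2m)$ turning points in total.

By Proposition 9 and Lemma 10(ii), there is an absolute constant $c_2>0$ such that each block $[j_1,j_2]$ satisfies
$$c_2\sum_{j=j_1}^{j_2}Z_j\le\sigma_{j_2+1}-\sigma_{j_1}+\rho.$$
Here $\rho=O(\lambda_{j_1})$ for a block of the first kind, and $\rho=O(\log m)$ for a block of the second kind. By Proposition 5, these errors add up to $O(m\log^2m)$.

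When we sum over the blocks, the slopes cancel between adjacent blocks. Each remaining slope occurs next to a shallow scale or at one of the two ends of the range. By Lemma 10(i), they contribute
$$O(m\log m)\cdot O(\log m)+O(m\log m).$$
So $(0,e^{-19}]$ contains $O(m\log^2m)$ turning points.

For $0\le x_1\le1/2$, the polygon $\mathcal P\cap\{x\ge x_1\}$ satisfies the assumptions of Section 2.1 after a translation and a rescaling of $x$. Thus the same bound holds on $(x_1,x_1+e^{-19}(1-x_1)]$. A bounded number of these intervals cover $(0,1/2]$. Replacing $x$ by $1-x$ treats $[1/2,1)$. ∎

We can now prove the main result.

**Theorem 12.** *There is an absolute constant $C$ with the following property. Consider a linear program in two variables with $m\ge2$ inequalities, a strictly feasible point, and a non-empty bounded set of optimal solutions. Its central path has total curvature at most $Cm\log^2m$. The same holds for the image of the path under any injective affine map into a Euclidean space.*

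*Proof.* We may assume that the objective is not constant and that the path is not contained in a line. Take the objective as the coordinate $x$. It is strictly monotone along the path. Inequalities which do not involve $y$ disappear from the $y$-derivative of the barrier. After scaling the other inequalities, the path therefore lies on the curve $G=0$. Both signs $\varepsilon_i$ occur, because the sublevel sets are bounded.

After a translation and a rescaling of $x$, any compact arc of the path is thus part of a graph $y=\varphi(x)$ as in Section 2.1. The shear $y\mapsto y-\beta x$ preserves this setting and replaces $\varphi'$ by $\varphi'-\beta$. By Theorem 11, the arc has $O(m\log^2m)$ tangents of any given slope, counted by their points of contact. It has no vertical tangent.

This bound is preserved by injective affine maps. The total curvature of a plane arc is the total variation of its tangent angle. It equals the integral, over $\alpha\in[0,\pi)$, of the number of points at which the tangent has direction $\alpha$. It is therefore $O(m\log^2m)$, uniformly in the arc. ∎

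**Remark 13.** The affine statement covers the primal central path with its slack coordinates, as considered in [ABGJ14]. It also covers the dual central path of a standard form program with two equality constraints, which is the setting of [DSV12, §2]. It does not cover the primal-dual path, which is not a plane curve.

**Remark 14.** Both logarithms come from comparing slacks only up to powers of $m$. This produces $O(\log m)$ busy scales around each tropical corner, the analogous factor in Proposition 5, and the factor $\log m$ in $\lambda_j$. We do not know whether any logarithmic factor is necessary.
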